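\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Shrinkage with a matrix loss function and non-normal errors:
two rows can be enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $n\times p$ matrix of location parameters observed with additive
error, and compare estimators by their $p\times p$ matrix quadratic risks. The
error distribution is known and has mean zero and a finite nonsingular
covariance, but is otherwise arbitrary. It is shown that the observation is
always strictly dominated when $n\ge3$, and never when $n=1$. When $n=2$ the
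answer depends on the distribution. There is no strict domination for normal
errors or for independent columns. However, for two independent and identically
distributed rows of errors which are centrally symmetric with all moments
finite, and $p\ge3$, there is strict domination unless the fourth moments lie in
a closed null set. A single estimator then improves on every linear combination
of the columns, although each has only two components. A necessary and
sufficient condition is obtained for a one-factor error model.
\end{abstract}

\section{Introduction}

Stein's phenomenon is most familiar for a vector of observations. If
$x=\theta+z$ with $z\sim N_n(0,I_n)$, then under squared error loss $x$ can be
improved by an estimator $x-g(x)$ precisely when $n\ge3$ \citep{Stein56,JS}. The
saving in risk is $2E(z^Tg)-E(g^Tg)$, so the task is to find a function $g$ whose
cross-product with the error outweighs its own size.

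\citet{AKS} posed the same problem for an $n\times p$ matrix $X$ with mean
$\Theta$, using the $p\times p$ risk
\begin{equation}\label{eq:risk}
R(\hat\Theta,\Theta)=E\{(\hat\Theta-\Theta)^T(\hat\Theta-\Theta)\}.
\end{equation}
Say that $\hat\Theta$ \emph{strictly dominates} $X$ if
$R(X,\Theta)-R(\hat\Theta,\Theta)$ is positive definite for all $\Theta$, and
\emph{weakly dominates} $X$ if it is positive semidefinite for all $\Theta$.
Strict domination means that $\hat\Theta\alpha$ is better than $X\alpha$ for
every nonzero $\alpha\in\R^p$ at once. They proved that it can be achieved if
the columns are independent and each has a function $g$ satisfying the
cross-product inequality $E(z^Tg)\ge E(g^Tg)>0$. They also raised the question
of dependent columns, and dealt with normal rows of known covariance.

Throughout this paper the model is
\begin{equation}\label{eq:model}
X=\Theta+Z,\qquad E(Z)=0,\qquad E\|Z\|^2<\infty,\qquad
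\Sigma\text{ nonsingular}.
\end{equation}
Here $\Theta$ ranges over $\R^{n\times p}$, the distribution of $Z$ is known,
$\|\cdot\|$ is the Euclidean norm, and $\Sigma$ is the covariance of all $np$
entries of $Z$, regarded as a linear map of $\R^{n\times p}$. Put
$W=\Sigma^{-1}Z$, $\Lambda=\Sigma^{-1}\Theta$ and $Y=\Sigma^{-1}X=\Lambda+W$, so
that
\begin{equation}\label{eq:dual}
E(Z_{ij}W_{kl})=\delta_{ik}\delta_{jl}.
\end{equation}
An estimator is a measurable function of $X$, and can be written as $X-G(Y)$. If
its risk is finite, its saving in risk is $\Delta_G=S_G-Q_G$, where
\begin{equation}\label{eq:saving}
S_G(\Lambda)=E\{Z^TG(Y)+G(Y)^TZ\},\qquad Q_G(\Lambda)=E\{G(Y)^TG(Y)\}.
\end{equation}
Inequalities between symmetric matrices refer to the positive semidefinite
order, and $(\mu*f)(\Lambda)=\int f(\Lambda-U)\,\mu(dU)$. The following simple
result shows that the cross-product inequality need only be solved
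approximately. A small enough deficit can be removed by averaging over the
centre of shrinkage.

\begin{Theorem}\label{th:average}
Let $G$ be bounded, let $\omega\ge0$ be a bounded scalar function, and let $\mu$
be a positive measure of total mass $b<1$. Suppose that
$\Delta_G\ge(\omega-\mu*\omega)I_p$ everywhere. Then, with
$\nu=(1-b)\sum_{j\ge0}\mu^{*j}$,
$$
\Delta_{\nu*G}\ge(1-b)\,\omega I_p .
$$
If $\omega>0$ on a nonempty open set, then $X$ is strictly dominated.
\end{Theorem}

\begin{proof}
For any probability measure $\nu$ we have $S_{\nu*G}=\nu*S_G$ and, by Jensen's
inequality, $Q_{\nu*G}\le\nu*Q_G$. Hence $\Delta_{\nu*G}\ge\nu*\Delta_G$. For the
stated $\nu$, the series $\nu*(\omega-\mu*\omega)$ telescopes to $(1-b)\omega$.
A further convolution with a standard normal distribution makes the lower bound
positive everywhere.
\end{proof}

The aim here is to find how many rows the Stein effect requires under
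\eqref{eq:risk}, once normality and independence are given up. There are three
cases.
\begin{enumerate}
\item[(a)] If $n\ge3$, then $X$ is strictly dominated in every model
\eqref{eq:model} (Theorem~\ref{th:three}).
\item[(b)] If $n=1$, then $X$ is not strictly dominated in any such model
(Theorem~\ref{th:one}).
\item[(c)] If $n=2$, then $X$ is not strictly dominated when the errors are
elliptical or the columns are independent, which includes the case $p=1$
(Theorem~\ref{th:obstruction}). But it \emph{is} strictly dominated when all
moments are finite and the third or fourth moments satisfy an explicit condition
(Theorem~\ref{th:two}).
\end{enumerate}
The last statement is the main result. For every $p\ge2$ the condition holds for
distributions arbitrarily close to the normal. For $p\ge3$ it holds for almost
all values of the fourth moments when the rows of $Z$ are independent,
identically distributed and centrally symmetric. In that class the familiar
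threshold of three is the exception.

Later work on the matrix loss has concentrated on normal errors; see
\citet{MS}, \citet{YK} and \citet{Matsuda}. For scalar loss, non-normal errors
with $n\ge3$ have been treated under higher moment or symmetry conditions by
\citet{JS}, \citet{Brown66}, \citet{Shinozaki} and \citet{Xu}; see also the
review by \citet{BS}. \citet{ES} worked with finite variance and an additional
condition on the distribution. \citet{Fathi} report a gap in that argument and
give results in high dimensions. I have not found (a) in the literature even for
$p=1$. The closest precedents for (c) are \citet{Portnoy} and \citet{Berger},
who found that nuisance location parameters can make the best invariant
estimator of one or two coordinates inadmissible. The idea of exploiting higher
moments in the nuisance directions comes from that work and from
\citet{Brown79}. Those results concern one fixed scalar loss. Under
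\eqref{eq:risk} the nuisance parameters for one $\alpha$ are the targets for
another, and (b) shows that with one row the separate improvements can never be
combined.

Section 2 treats three or more rows, Section 3 gives the negative results, and
Section 4 the improvement with two rows. Section 5 is a discussion. The letters
$c$ and $C$ denote positive constants which may change from line to line, and
$D^jG[W]$ is the $j$th derivative of $G$ in the direction $W$.

\section{Matrix data with three or more rows}

For $\rho>0$ define
$$
\omega(Y)=(\rho^2+\|Y\|^2)^{-1},\qquad G_0(Y)=\omega(Y)Y .
$$
For standard normal errors, small multiples of this James--Stein function are
known to improve the matrix risk \citep[Section 4.4]{MS}. In general an average
of its translates does so.

\begin{Theorem}\label{th:three}
Assume \eqref{eq:model} with $n\ge3$. There are $\rho>0$ and a probability
measure $\nu$ such that
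$$
\hat\Theta=X-\frac14\int\frac{Y-U}{\rho^2+\|Y-U\|^2}\,\nu(dU)
$$
satisfies
$$
R(X,\Theta)-R(\hat\Theta,\Theta)\ge
\frac{I_p}{8(\rho^2+\|\Sigma^{-1}\Theta\|^2)}\quad\text{for all }\Theta .
$$
\end{Theorem}

\begin{proof}
We have $DG_0(Y)[W]=\omega W-2\omega^2\tr(Y^TW)Y$. Thus $\|DG_0\|\le3\omega$, and
similarly $\|D^2G_0\|\le C\omega/\rho$. Since $\omega^{-1/2}$ is at least $\rho$
and has Lipschitz constant 1, $\omega$ changes by a factor of at most 4 over a
distance $\rho/2$.

Let $\alpha$ be a unit vector and let $t$ be uniform on $(0,1)$, independent of
$Z$. Because $E(Z)=0$,
\begin{equation}\label{eq:segment}
\alpha^TS_{G_0}(\Lambda)\alpha=2E\{(Z\alpha)^TDG_0(\Lambda+tW)[W]\alpha\}.
\end{equation}
If $\Lambda+tW$ is replaced by $\Lambda$, then by \eqref{eq:dual} the right side
becomes
$$
2n\omega-4\omega^2\|\Lambda\alpha\|^2\ge2(n-2)\omega\ge2\omega .
$$
To bound the effect of the replacement, choose $L$ so that
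$E(\|Z\|\|W\|;\|W\|>L)\le1/24$, and let $\rho\ge2L$. The event $\|W\|\le L$
contributes at most $C(L/\rho)\omega(\Lambda)$, with $C$ independent of $\rho$.
Fix $\rho$ so that this is at most $3\omega(\Lambda)/4$. The event $\|W\|>L$
contributes at most
$$
\omega(\Lambda)/4+6E\{\|Z\|\|W\|\,\omega(\Lambda+tW);\|W\|>L\}.
$$
Also $\|G_0\|^2\le\omega$, so $Q_{G_0}(\Lambda)\le E\{\omega(\Lambda+W)\}I_p$.
Combining these bounds gives
$$
\Delta_{G_0/4}=\tfrac14\left(S_{G_0}-\tfrac14Q_{G_0}\right)
\ge\tfrac14(\omega-\mu*\omega)I_p,
$$
where
$$
\mu(B)=6E(\|Z\|\|W\|;\|W\|>L,\,-tW\in B)+\tfrac14P(-W\in B).
$$
The mass of $\mu$ is at most $1/2$, and Theorem~\ref{th:average} completes the
proof.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] If $x-g$ strictly dominates $x$, then $g/2$ satisfies the
cross-product inequality. Taking $p=1$, the inequality assumed by \citet{AKS}
therefore has a solution in every vector model \eqref{eq:model} with $n\ge3$.

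\item[(b)] The role of $X$ can be played by any unbiased translation equivariant
estimator from a sample, such as the Pitman estimator, provided its covariance
is finite and nonsingular.

\item[(c)] A single centre is not enough. Let $p=1$ and give $z$ mass
proportional to $2^{-5j/2}$ at each point $\pm2^je_i$, $j\ge0$, where the $e_i$
are the coordinate vectors. Suppose $g$ has the James--Stein behaviour
$\|g(x)\|\le C(1+\|x\|)^{-1}$, $\|Dg(x)\|\le C(1+\|x\|)^{-2}$, and $g(y)\ne0$ for
some $y$. Choose an atom $z_*$ of length $2^j$ with $z_*^Tg(y)\le-c2^j$, and let
$\theta=y-z_*$. This atom contributes at most $-c2^{-3j/2}$ to $E(z^Tg)$. The
shorter atoms, taken in opposite pairs, and the remaining atoms, taken singly,
contribute $O(2^{-2j})$ in all. Hence $x-g(x)$ is worse than $x$ at this
$\theta$ when $j$ is large.
\end{enumerate}

\section{Cases with no improvement}

The first step is a version of the method of \citet{Blyth}. The prior is spread
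out by a geometric series like that of Theorem~\ref{th:average}, which avoids
the higher moments used by \citet{Stein59} and \citet{JS}.

\begin{Lemma}\label{lem:blyth}
Let $z$ and $w\in\R^d$ be random vectors with finite second moments, and let
$\Pi$ be an orthogonal projection of $\R^d$ such that $E(z\mid w-\Pi w)=0$.
Suppose that, for all $\lambda$, $q(\lambda)=E\|g(\lambda+w)\|^2$ is finite and
$$
q(\lambda)\le s(\lambda)=2E\{z^Tg(\lambda+w)\}.
$$
Then
\begin{enumerate}
\item[(i)] the integral of $s$ over any ball of radius $r\ge1$ is at most
$Cr^{d-2}$, where $C$ does not depend on the ball;
\item[(ii)] if $\Pi$ has rank 1 or 2, then $g=0$ Lebesgue almost everywhere.
\end{enumerate}
\end{Lemma}

\begin{proof}
By the Cauchy--Schwarz inequality $q\le4E\|z\|^2$. Hence $s$ and
$E\{\|z\|\|g(\lambda+w)\|\}$ are bounded, which justifies the changes in the
order of integration below. Let $\pi_0$ be a smooth positive integrable function
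with $\|\nabla\log\pi_0\|\le1$. We first show that
\begin{equation}\label{eq:hardy}
\int s\pi_0\le CJ(\pi_0),\qquad J(\pi_0)=\int\|\Pi\nabla\pi_0\|^2/\pi_0,
\end{equation}
with $C$ independent of $\pi_0$.

Put $w'=w-\Pi w$. With $t$ an independent uniform variable on $(0,1)$, define
$\mu(B)=E(\|z\|\|\Pi w\|;w'+t\Pi w\in B)$. Let $b>0$ be an upper bound for its
mass, and set $\pi=\sum_{j\ge0}(2b)^{-j}\mu^{*j}*\pi_0$. Then $\pi$ is integrable
and
$$
\pi\ge\pi_0,\qquad \mu*\pi\le2b\pi,\qquad
\|\nabla\log\pi\|\le1,\qquad J(\pi)\le2J(\pi_0),
$$
the last by Cauchy--Schwarz. The third property gives
$E\pi(y-w)\ge c_0\pi(y)$ with $c_0=Ee^{-\|w\|}$. Writing $I=\int s\pi<\infty$, we
obtain $c_0\int\|g\|^2\pi\le\int q\pi\le I$. Since $E\{z\pi(y-w')\}=0$,
\begin{align*}
I&=2\int g(y)^TE[z\{\pi(y-w)-\pi(y-w')\}]\,dy
\le2\int\|g\|\,(\mu*\|\Pi\nabla\pi\|)\\
&\le2\left\{\int\|g\|^2(\mu*\pi)\right\}^{1/2}
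\left\{\int\mu*\frac{\|\Pi\nabla\pi\|^2}{\pi}\right\}^{1/2}
\le2(2bI/c_0)^{1/2}\{2bJ(\pi_0)\}^{1/2}.
\end{align*}
This proves \eqref{eq:hardy} with $C=16b^2/c_0$.

For (i), take $\pi_0(\lambda)=\exp\{-(1+\|\lambda-\lambda_0\|^2/r^2)^{1/2}\}$,
where $\lambda_0$ is the centre of the ball. For (ii), take $0<\eps\le1/2$,
$r\ge4$ and
$$
\pi_0(\lambda)=(1+\|\Pi\lambda\|^2)^{-\eps/2}
\exp\left\{-(1+\|\Pi\lambda\|^2/r^2)^{1/2}
-\tfrac12(1+\|\lambda-\Pi\lambda\|^2)^{1/2}\right\}.
$$
As the rank is at most 2, $J(\pi_0)\le C(\eps+r^{-\eps})$. Let $r\to\infty$ and
then $\eps\to0$. Fatou's lemma gives $s=0$ almost everywhere, so
$\int\|g\|^2=\int q=0$.
\end{proof}

If $X-G(Y)$ weakly dominates $X$, then $S_G\ge Q_G\ge0$. Part (i), with $z=Z$,
$w=W$ and $\Pi$ the identity, shows that for any $n$ and $p$,
\begin{equation}\label{eq:ball}
\int_{\|\Lambda-\Lambda_0\|\le r}\tr S_G(\Lambda)\,d\Lambda\le Cr^{np-2}
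\quad\text{for all }\Lambda_0\text{ and all }r\ge1 .
\end{equation}
In particular the inverse square rate in Theorem~\ref{th:three} is the best
possible.

With one row, \eqref{eq:risk} is the ordinary mean squared error matrix of a
vector estimator. In view of the examples of \citet{Portnoy}, the next theorem
cannot be proved one $\alpha$ at a time. Instead the proof uses a linear
relation between the entries of $S_G$, analogous to Saint-Venant's compatibility
condition for a symmetrized gradient.

\begin{Theorem}\label{th:one}
Assume \eqref{eq:model} with $n=1$. Any estimator which weakly dominates $X$
equals $X$ Lebesgue almost everywhere. Hence $X$ is not strictly dominated, and
it is admissible if $Z$ has a density.
\end{Theorem}

\begin{proof}
For $p=1$ use Lemma~\ref{lem:blyth}(ii). Let $p\ge2$, write $z,w,g,\lambda$ for
the transposes of $Z,W,G,\Lambda$, and put $S=S_G\ge0$. The convolution
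operators $B_if(\lambda)=E\{z_if(\lambda-w)\}$ commute. Let $(z',w')$ be an
independent copy of $(z,w)$, let $t,t'$ be further independent uniform variables
on $(0,1)$, and put $u=tw+t'w'$. For smooth $f$ with bounded Hessian $\nabla^2f$
define the symmetric matrices
\begin{equation}\label{eq:K}
K_f(\lambda)=E[\{w^T\nabla^2f(\lambda-u)w'\}\,zz'^T],\qquad
M_f=(\tr K_f)I_p-K_f .
\end{equation}
If $f$ has compact support, then $(K_f)_{ij}=B_iB_jf$ because $E(z)=0$. In that
case $M_f$ is integrable and $\sum_iB_i(M_f)_{ij}=0$, so that
\begin{equation}\label{eq:compat}
\int\tr(SM_f)=2\sum_j\int g_j\sum_iB_i(M_f)_{ij}=0 .
\end{equation}

Now let $\rho\ge1$ and put
$$
\ell(\lambda)=(\rho^2+\|\lambda\|^2)^{1/2},\qquad
f=\frac{\ell^{7/2-p}}{7/2-p},\qquad \omega=\ell^{3/2-p}.
$$
The function $h(\lambda_0)=\int\tr S(\lambda)\,\omega(\lambda-\lambda_0)\,d\lambda$
is bounded, since by \eqref{eq:ball} the shell at distance about $2^j$ from
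$\lambda_0$ contributes $O(2^{-j/2})$. Let $f_N(\lambda)=f(\lambda)\chi(\lambda/N)$,
where $\chi$ is smooth, has compact support and equals 1 near 0. For $N\ge\rho$
we have $\|\nabla^2f_N\|\le C\omega$. Therefore $\|M_{f_N}\|\le\mu_0*\omega$ for
a fixed finite measure $\mu_0$. As $h$ is bounded, dominated convergence extends
\eqref{eq:compat} to $f$ and all its translates.

If $u$ is replaced by 0 in \eqref{eq:K}, then $K_f$ becomes $\nabla^2f$ by
\eqref{eq:dual}, and $M_f$ becomes
$$
\omega\left\{(p-1)I_p-(p-\tfrac32)
\frac{\|\lambda\|^2I_p-\lambda\lambda^T}{\ell^2}\right\}\ge\tfrac12\omega I_p .
$$
We have $\|\nabla^2f\|\le C\omega$ and $\|D^3f\|\le C\omega/\rho$, with $C$
independent of $\rho$. So for $\rho\ge2L$ the replacement changes $M_f$ by at
most
$$
C(L/\rho)\,\omega(\lambda)+
CE\big[\|z\|\|w\|\|z'\|\|w'\|\{\omega(\lambda)+\omega(\lambda-u)\};\|u\|>L\big].
$$
The product of the four norms is integrable. Choosing $L$ large and then $\rho$
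large gives $M_f\ge\frac14(\omega-\mu*\omega)I_p$ for a positive measure $\mu$ of
mass at most $1/2$. Since $S\ge0$, \eqref{eq:compat} for the translates of $f$
implies
$$
h(\lambda_0)\le\int h(\lambda_0+u)\,\mu(du)\le\tfrac12\sup h
\quad\text{for all }\lambda_0 .
$$
Hence $h=0$. It follows that $S_G=Q_G=0$ almost everywhere, and
$\int\|g\|^2=\int\tr Q_G=0$.
\end{proof}

For two rows there is an obstruction of a more special kind. For a unit vector
$\alpha$ write $P_\alpha=I_p-\alpha\alpha^T$. By \eqref{eq:dual}, the entries of
$WP_\alpha$ span the linear functions of $Z$ which are uncorrelated with
$Z\alpha$.

\begin{Theorem}\label{th:obstruction}
Assume \eqref{eq:model} with $n=2$, and suppose that for some unit vector
$\alpha$,
\begin{equation}\label{eq:regression}
E(Z\alpha\mid WP_\alpha)=0 .
\end{equation}
Then $X$ is not strictly dominated. This applies in particular if $Z$ is
elliptically distributed or has independent columns.
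\end{Theorem}

\begin{proof}
If $\Delta_G\ge0$, apply Lemma~\ref{lem:blyth}(ii) with $z=Z\alpha$, $w=W$,
$g=G\alpha$ and $\Pi W=W\alpha\alpha^T$. It gives $G\alpha=0$ almost everywhere,
so $\alpha^T\Delta_G\alpha=0$ almost everywhere. For elliptical distributions,
uncorrelated linear functions have zero regression on each other, so
\eqref{eq:regression} holds for every $\alpha$. For independent columns, each
column of $W$ is a function of the same column of $Z$, so \eqref{eq:regression}
holds for the coordinate vectors.
\end{proof}

\section{Matrix data with two rows}

The hypothesis of the main theorem is that \eqref{eq:regression} fails for every
direction, in a way which is visible in the third or fourth moments.

\begin{Theorem}\label{th:two}
Assume \eqref{eq:model} with $n=2$ and all moments of $Z$ finite. Let $k=2$ or
$3$, and if $k=3$ assume that all third moments of $Z$ vanish. Suppose there is
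an orthonormal basis $u_1,u_2$ of $\R^2$ such that, for every unit vector
$v\in\R^p$,
\begin{equation}\label{eq:condition}
E\{(u_1^TZv)(u_2^TW\beta)^k\}<0\quad\text{for some }\beta\perp v .
\end{equation}
Then $X$ is strictly dominated.
\end{Theorem}

When $k=3$ it is enough that the moment is nonzero, since $\beta$ can be
replaced by $-\beta$. The shrinkage function will be concentrated near the
matrices of rank one. At distance $r$ from the origin it has size
$r^{-1-\eps}$, which makes $Q_G$ negligible. This rapid decay has a cost in
$S_G$, which in two dimensions would ordinarily rule out any improvement. The
cost is recovered from the moment \eqref{eq:condition} by letting the function
vary on the scale $r^{1/k}$ in the directions leading away from rank one.

\begin{proof}
An orthogonal transformation of the rows leaves the loss unchanged, so take
$u_1,u_2$ to be the coordinate vectors $e_1,e_2$. Let $z_i,w_i,\lambda_i$ be the
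rows of $Z,W,\Lambda$, written as column vectors, and put $P=P_v$. Fix
$m=10p+20$. Constants $\delta,\tau,\eps\in(0,1)$ and $L,\rho\ge1$ will be chosen
in the order $\delta,\tau,L,\eps,\rho$.

\medskip\noindent\emph{Step 1. The transverse profile.}
By \eqref{eq:condition}, continuity and compactness, there are finitely many
unit vectors $\beta_i$ and a smooth partition of unity $\chi_i$ on the unit
sphere such that
$$
\sum_i\chi_i(v)E\{(v^Tz_1)(\beta_i^TPw_2)^k\}\le-c\quad\text{for all }v .
$$
For $s\in\R^p$ put
$$
H_v(s)=\|s\|^2+\|s\|^4+K\sum_i\chi_i(v)(\beta_i^Ts)^k,\qquad
\psi(s,v)=\log\{1+H_v(s)\}.
$$
Take $K=1$ if $k=3$, and $K$ large if $k=2$. In both cases
\begin{equation}\label{eq:H}
E\{(v^Tz_1)D^kH_v(0)[Pw_2]\}\le-c\quad\text{for all }v,
\end{equation}
and both $H_v$ and $s^T\nabla H_v$ lie between positive multiples of
$\|s\|^2+\|s\|^4$. Writing $\sigma=\min(\|s\|,1)$, and $\nabla_v$ for the gradient
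along the sphere, it follows that
\begin{equation}\label{eq:psi}
s^T\nabla_s\psi\ge c\sigma^2,\qquad
\|s\|\|\nabla_s\psi\|+\|\nabla_v\psi\|\le C\sigma^2 .
\end{equation}
Define
$$
\phi(s,v)=(1+\delta^3\|s\|^2)^{-m}\exp\{-\delta^2\psi(s,v)\}\le1 .
$$
Each derivative of $\log\phi$ of positive order is bounded, so each derivative
of $\phi$ is bounded by a multiple of $\phi$. Hence, for $|t|\le1$, the vector
$$
h(s,v,t)=\frac{E\{(z_1+tz_2)\,D_s^k\phi(s,v)[P(w_2-tw_1)]\}}{k!\,\phi(s,v)}
$$
is bounded and uniformly Lipschitz in $(s,t)$, with constants depending on
$\delta$. Since $k\le3$, we have $D_s^k\phi(0,v)=-\delta^2D^kH_v(0)+O(\delta^3)$.
By \eqref{eq:H}, for each sufficiently small $\delta$ there are $h_0>0$ and
$C_\delta$ such that
\begin{equation}\label{eq:h}
v^Th\ge2h_0-C_\delta(\sigma+|t|),\qquad \|h\|\le C_\delta .
\end{equation}

For $s\perp v$ and $|t|\le\tau$ define
\begin{equation}\label{eq:xi}
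\xi=-\left(\eps+k^{-1}s^T\nabla_s\log\phi\right)v
+\delta^2(v^T\nabla_s\psi)s-\delta^2\nabla_v\psi+L^{-k}h .
\end{equation}
The two middle terms are orthogonal to $v$. From \eqref{eq:psi} and
\eqref{eq:h},
$$
v^T\xi-\tfrac12\|P\xi\|^2\ge(c\delta^2-C\delta^4)\sigma^2
+L^{-k}(2h_0-C_\delta\tau-C_\delta\sigma)-C_\delta^2L^{-2k}-\eps,
$$
where $c$ and $C$ do not depend on $\delta$. Fix $\delta$ so small that
\eqref{eq:h} holds and $c\delta^2>C\delta^4$. Then fix $\tau$ with
$C_\delta\tau\le h_0$. On minimizing over $\sigma$, the right side is at least
$h_0L^{-k}-O(L^{-2k})-\eps$. Fix $L$ large and then $\eps$ small, so that this is
positive. There is then $c_1>0$ such that, for all unit vectors $\alpha$,
\begin{equation}\label{eq:positive}
\|P\alpha\|^2+(v^T\alpha)(\xi^T\alpha)
\ge\tfrac12\|P\alpha\|^2+\left(v^T\xi-\tfrac12\|P\xi\|^2\right)(v^T\alpha)^2
\ge c_1 .
\end{equation}
From now on constants do not depend on $\rho$, and $o(\cdot)$ refers to
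$\rho\to\infty$, uniformly in the points $\Lambda$ under consideration and in
$\alpha$.

\medskip\noindent\emph{Step 2. The shrinkage function.}
For $\lambda_1\ne0$ regard the following as functions of $\Lambda$:
$$
r=\|\lambda_1\|,\quad v=\lambda_1/r,\quad t=v^T\lambda_2/r,\quad
\eta=\lambda_2-t\lambda_1,\quad s=\eta/(Lr^{1/k}).
$$
Note that $s\perp v$. Put
$$
q=(1-\rho/r)_+\,(1-t^2/\tau^2)_+\,(1-\|\eta\|^2/r^2)_+,\qquad
A=q^mr^{-1-\eps}\phi(s,v),
$$
and define
\begin{equation}\label{eq:G}
G(\Lambda)=A\,(e_1+te_2)v^T,
\end{equation}
with $q=0$ and $G=0$ when $r\le\rho$. Then $\|G\|\le2$. Direct differentiation
gives
\begin{equation}\label{eq:derivs}
\begin{gathered}
Dr[W]=v^Tw_1,\qquad Dv[W]=\frac{Pw_1}{r},\qquad
Dt[W]=\frac{v^T(w_2-tw_1)}{r}+\frac{\eta^Tw_1}{r^2},\\
D\eta[W]=P(w_2-tw_1)-\frac{\eta^Tw_1}{r}v,\\
Ds[W]=\frac{P(w_2-tw_1)}{Lr^{1/k}}-\frac{(s^Tw_1)v+k^{-1}(v^Tw_1)s}{r}.
\end{gathered}
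\end{equation}

Given $\Lambda$, let $N=\rho+\|\Lambda\|$ and let $\mathcal B$ be the ball about
$\Lambda$ of radius $N^{1/5}$. On the support of $G$ we have $r\ge\rho$, and the
norm of the argument is at most $2r$. So if $\mathcal B$ meets the support and
$\rho$ is large, then $N/4\le r\le2N$ throughout $\mathcal B$. By homogeneity the
$j$th derivatives of $v$, $t$, $\eta/r$ and $\rho/r$ are then $O(N^{-j})$ on
$\mathcal B$, and those of $s$ are $O(N^{1-1/k-j})$. In particular,
\begin{equation}\label{eq:vary}
q\text{ varies by }O(N^{-4/5})\text{ and }s\text{ varies by }o(1)
\text{ over }\mathcal B .
\end{equation}
As all moments are finite, for any fixed $j$ and $a$,
\begin{equation}\label{eq:tail}
E\{(1+\|W\|)^j;\Lambda+W\notin\mathcal B\}=O(N^{-a}).
\end{equation}

Call $\Lambda$ \emph{regular} if $q\ge N^{-1/5}$ and $\|s\|\le N^{1/5}$. If
$\Lambda$ is not regular, then either $G=0$ on $\mathcal B$, or by
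\eqref{eq:vary} one of $q^m$ and $\phi$ is $O(N^{-m/5})$ on $\mathcal B$.
Together with \eqref{eq:tail} this gives
\begin{equation}\label{eq:irregular}
\Delta_G(\Lambda)\ge-CN^{-m/5}I_p\qquad(\Lambda\text{ not regular}).
\end{equation}

\medskip\noindent\emph{Step 3. The risk at regular points.}
Let $\Lambda$ be regular. By \eqref{eq:vary}, $G$ is smooth on $\mathcal B$ and
$A$ varies there by a bounded factor. Expand $D^jG$ by the product and chain
rules. A differentiation which acts on $\phi$ through $s$ changes the bound on a
term by a factor $O(r^{-1/k})$. Any other differentiation, including that of a
derivative of $s$ already produced, gives a factor $O(r^{-4/5})$; the worst case
is differentiation of a power of $q$. The second term of $Ds$ in
\eqref{eq:derivs} is also $O(r^{-4/5})$. Hence $\|D^jG\|=O(Ar^{-j/k})$ on
$\mathcal B$ for $j\le k+1$, and at $\Lambda$,
\begin{equation}\label{eq:Dk}
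D^kG[W]=\frac{A}{L^kr}\,\frac{D_s^k\phi[P(w_2-tw_1)]}{\phi}\,(e_1+te_2)v^T
+O\big(Ar^{-(k-1)/k-4/5}\|W\|^k\big).
\end{equation}

Apply Taylor's theorem to order $k$ on $\mathcal B$. The remainder contributes
$O(Ar^{-1-1/k})$ to $S_G$. At regular points $A/r$ is bounded below by a fixed
negative power of $N$, so by \eqref{eq:tail} the truncation to $\mathcal B$ can
be removed at a cost $o(A/r)$. The term of order zero vanishes because $E(Z)=0$.
When $k=3$ the term of order two vanishes because the third moments do. Using
\eqref{eq:Dk}, for a unit vector $\alpha$,
\begin{equation}\label{eq:taylor}
\tfrac12\alpha^TS_G\alpha=E\{(Z\alpha)^TDG[W]\alpha\}
+\frac Ar\{L^{-k}(v^T\alpha)(h^T\alpha)+o(1)\}.
\end{equation}

Let $\partial$ denote differentiation at $\Lambda$ in the direction
$(e_1+te_2)\alpha^T$. Putting $w_1=\alpha$ and $w_2=t\alpha$ in
\eqref{eq:derivs} gives
\begin{gather*}
\partial r=v^T\alpha,\qquad r\,\partial v=P\alpha,\qquad
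r\,\partial t=\eta^T\alpha/r,\qquad \partial\|\eta\|^2=0,\\
r\,\partial s=-(s^T\alpha)v-k^{-1}(v^T\alpha)s .
\end{gather*}
By \eqref{eq:dual}, $E\{(z_i^T\alpha)W\}=e_i\alpha^T$. Also
$Dt[e_2\alpha^T]=v^T\alpha/r$. The first term on the right of \eqref{eq:taylor}
is therefore
\begin{align*}
&D(Av^T\alpha)[e_1\alpha^T]+D(tAv^T\alpha)[e_2\alpha^T]
=\partial(Av^T\alpha)+\frac Ar(v^T\alpha)^2\\
&\qquad=\frac Ar\left\{\|P\alpha\|^2+(v^T\alpha)
\left(-\eps v^T\alpha+r\,\partial\log\phi+mr\,\partial\log q\right)\right\}.
\end{align*}
The first and third factors of $q$ increase with $r$ for fixed $\|\eta\|$, so
their contributions to $(v^T\alpha)\,r\,\partial\log q$ are nonnegative. The
second factor contributes $O\{\|\eta\|/(rq)\}=O(r^{1/k-3/5})=o(1)$. Further, by
the chain rule and \eqref{eq:xi},
$$
-\eps v^T\alpha+r\,\partial\log\phi+L^{-k}h^T\alpha=\xi^T\alpha .
$$
Thus \eqref{eq:positive} gives $\frac12\alpha^TS_G\alpha\ge\{c_1+o(1)\}A/r$.
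Finally $Q_G=O(A^2)+o(A/r)=o(A/r)$, since $rA\le\rho^{-\eps}$. For large $\rho$
it follows that
\begin{equation}\label{eq:regular}
\Delta_G(\Lambda)\ge c_1(A/r)I_p\qquad(\Lambda\text{ regular}).
\end{equation}

\medskip\noindent\emph{Step 4. Removing the deficit.}
Let $\Lambda_0$ have first row of length $2\rho$ and second row zero. For large
$\rho$, the unit ball about $\Lambda_0$ consists of regular points with
$q\ge1/4$ and $\|s\|\le1$. By \eqref{eq:regular}, $\Delta_G\ge c\rho^{-3}I_p$
there. Let $\omega$ equal $c\rho^{-3}$ on this ball and 0 elsewhere, and let
$$
\mu(dU)=C_1\rho^3(\rho+\|U+\Lambda_0\|)^{-m/5}\,dU .
$$
For a sufficiently large $C_1$, independent of $\rho$, the function $\mu*\omega$
exceeds the deficit $CN^{-m/5}$ in \eqref{eq:irregular}. Hence
$\Delta_G\ge(\omega-\mu*\omega)I_p$ everywhere. The mass of $\mu$ is
$O(\rho^{3+2p-m/5})=O(1/\rho)$, which is less than 1 for large $\rho$.
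Theorem~\ref{th:average} now applies.
\end{proof}

Suppose next that the two rows of $Z$ are independent copies of a vector $z$
with covariance $V$, so that $w_i=V^{-1}z_i$. Take $u_1=(a,b)^T$ and
$u_2=(-b,a)^T$ with $a>b>0$, and put $\gamma=V^{-1}\beta$. The two linear
functions in \eqref{eq:condition} are uncorrelated, as are $v^Tz$ and
$\gamma^Tz$. So the relevant moments are cumulants, which add over the rows.
The moment in \eqref{eq:condition} is therefore
$\{a(-b)^k+ba^k\}E\{(v^Tz)(\gamma^Tz)^k\}$, and the first factor is positive.
Thus \eqref{eq:condition} holds provided that, for every $v\ne0$,
\begin{equation}\label{eq:iid}
E\{(v^Tz)(\gamma^Tz)^k\}<0\quad\text{for some }\gamma\text{ with }
\gamma^TVv=0 .
\end{equation}

\begin{Corollary}\label{cor:generic}
Let $n=2$.
\begin{enumerate}
\item[(i)] Let $p\ge3$ and fix a positive definite $V$. Suppose the rows of $Z$
are independent and identically distributed with covariance $V$, zero first and
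third moments, and all moments finite. Then $X$ is strictly dominated whenever
the fourth moments of a row lie outside a certain closed Lebesgue null set of
symmetric tensors.
\item[(ii)] For every $p\ge2$ there are smooth centrally symmetric densities for
$Z$, with identity covariance and arbitrarily close to the standard normal in
total variation, for which $X$ is strictly dominated.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) With $k=3$, condition \eqref{eq:iid} fails for the fourth moment tensor
$\kappa$ only if, for some unit $v$, the cubic form
$\kappa(v,\gamma,\gamma,\gamma)$ vanishes on the hyperplane $\gamma^TVv=0$. The
set of such $\kappa$ is closed, by compactness. For fixed $v$ every cubic form
on the hyperplane arises from some $\kappa$, so vanishing imposes
$\binom{p+1}{3}$ independent linear constraints. These depend smoothly on $v$,
which has $p-1$ degrees of freedom. Since $\binom{p+1}{3}>p-1$ for $p\ge3$, the
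set is a smooth image of a manifold of lower dimension, and is null.

(ii) Choose a form $f(v,\beta)$, linear in $v$ and cubic in $\beta$, which does
not vanish identically on $\beta\perp v$ for any $v\ne0$. For $p\ge3$ one exists
by the proof of (i). For $p=2$ take $(v_1\beta_2-v_2\beta_1)\|\beta\|^2$. Let
$\kappa$ be a symmetric tensor of order four on $\R^{2\times p}$ with
$\kappa(e_1v^T,e_2\beta^T,e_2\beta^T,e_2\beta^T)=f(v,\beta)$, and let
$\kappa(\nabla)$ be the corresponding differential operator. Let $\chi$ be a
smooth even density of compact support. For small $a>0$, adding
$a\kappa(\nabla)\chi$ to the standard normal density gives another density.
Integration by parts shows that the moments up to order three are unchanged, and
that the moment in \eqref{eq:condition}, with $k=3$ and $u_i=e_i$, is
$24af(v,\beta)$.
\end{proof}

In the following model, where the errors in a row share a random effect,
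Theorems~\ref{th:obstruction} and~\ref{th:two} together give a complete answer.

\begin{Corollary}\label{cor:factor}
Let $n=2$, $p\ge3$ and $Z_{ij}=\zeta_{ij}+b_j\zeta_{i0}$, where the $b_j$ are
known. Suppose the $\zeta_{ij}$, $i=1,2$, $0\le j\le p$, are independent copies
of a symmetric variable $\zeta$ with all moments finite, $E(\zeta^2)=1$ and
$E(\zeta^4)\ne3$. Then $X$ is strictly dominated if and only if the numbers
$0,1,|b_1|,\ldots,|b_p|$ are distinct.
\end{Corollary}

\begin{proof}
Put $b_0=-1$ and $b=(b_0,\ldots,b_p)^T$. The linear functions of row $i$ are the
sums $\sum_{j=0}^px_j\zeta_{ij}$ with $x\perp b$. Those given by $x$ and $y$ are
uncorrelated exactly when $x\perp y$.

If the numbers are not distinct, some $x$ of the form $e_j$ or $e_j\pm e_l$,
$j\ne l$, is orthogonal to $b$. Reflection along $x$ is a signed permutation, so
it preserves the distribution of $(\zeta_{i0},\ldots,\zeta_{ip})$. It changes the
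sign of the linear function given by $x$ and fixes those uncorrelated with it.
Hence \eqref{eq:regression} holds.

Now suppose they are distinct. With $k=3$ the moment in \eqref{eq:iid} is
$\{E(\zeta^4)-3\}\sum x_jy_j^3$. Assume, for a contradiction, that for some
nonzero $x\perp b$ it vanishes for all $y$ orthogonal to $x$ and $b$. Put
$t_j=x_j/b_j$ and $a_j=b_jy_j$. Then $\sum b_j^2t_j=0$, and
\begin{equation}\label{eq:cubic}
\sum t_jb_j^{-2}a_j^3=0\quad\text{whenever}\quad\sum a_j=\sum t_ja_j=0 .
\end{equation}
If $t_j=t_l$ with $j\ne l$, the choice $a=e_j-e_l$ gives $t_j=0$. So only the
value 0 can be repeated.

Suppose four of the $t_j$ are distinct, and restrict $a$ to these four
coordinates. The constraints define a plane on which any two of the four $a_j$
are linearly independent. Their cubes are then linearly independent, by a
Vandermonde determinant, and \eqref{eq:cubic} makes all four $t_j$ zero, which
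is impossible.

Thus the $t_j$ take at most three values. As $p+1\ge4$, the value 0 is repeated,
and as $\sum b_j^2t_j=0$, exactly two of them, $t_j$ and $t_l$, are nonzero. Take
$a_j=b_j^2$ and $a_l=b_l^2$, and use a third coordinate to make the sum zero.
Then the cubic in \eqref{eq:cubic} equals $t_jb_j^2(b_j^2-b_l^2)\ne0$. This
contradiction shows that \eqref{eq:iid} holds.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] For instance, take $\zeta$ uniform or Laplace and
$(b_1,b_2,b_3)=(2,3,4)$. Then two independent trivariate observations already
show a Stein effect for every linear combination of the three variables. By
Theorem~\ref{th:one}, each observation on its own is admissible under the mean
squared error matrix.

\item[(b)] The case $k=2$ covers some skewed errors. Let $p=5$, and let each row
be an independent copy of the traceless part of $yy^T$, where $y\sim N_3(0,I_3)$.
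Its linear functions are $y^TAy$ with $A$ symmetric and traceless, and
$$
E\{(y^TAy)(y^TBy)\}=2\tr(AB),\qquad E\{(y^TAy)(y^TBy)^2\}=8\tr(AB^2).
$$
Given $A\ne0$, choose coordinates in which it is diagonal with first entry
$a_1>0$, and take $B=e_2e_3^T+e_3e_2^T$. Then $\tr(AB)=0$ and $\tr(AB^2)=-a_1$,
so \eqref{eq:iid} holds.

\item[(c)] The diagonal estimators of \citet{AKS} cannot produce this effect.
If the first column of $\hat\Theta$ depends only on the first column of $X$,
then Theorem~\ref{th:obstruction} with $p=1$ rules out strict domination.
\end{enumerate}

\section{Discussion}

For normal errors the number of rows needed under the matrix loss is three, just
as for a single column. The results above show that the two halves of this
statement behave differently. That three rows suffice depends only on a finite
nonsingular covariance. That two do not is a property of special distributions,
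and is lost under arbitrarily small perturbations of the normal as soon as
$p\ge2$. Dependence between the columns, which might have seemed only a
technical complication, is what makes the improvement possible.

Several limitations should be noted.
\begin{enumerate}
\item[(a)] Theorems~\ref{th:obstruction} and~\ref{th:two} do not cover every
distribution with two rows. The cases left open include those where
\eqref{eq:regression} fails only through moments above the fourth.

\item[(b)] Theorem~\ref{th:two} settles whether an improvement exists. The
constants in its proof are very conservative, and no claim is made that the
saving is large enough to matter in practice.

\item[(c)] The error distribution, including its scale, has been taken as known.
The averaging in Theorem~\ref{th:average} uses the translation structure and
does not apply directly when a scale has to be estimated.

\item[(d)] The negative results concern functions of $X$ alone. When ancillary
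statistics are also observed, finite risk does not ensure admissibility even for
a single location parameter \citep{Perng}.
\end{enumerate}

\medskip\noindent\emph{Note on method.} The geometric series used in
Theorem~\ref{th:average} and Lemma~\ref{lem:blyth} is a standard device in
analysis; compare the iteration of \citet{Rubio}.

\end{document}
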